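# Approximating the metric Ordered Weighted Average Traveling Salesman Problem within 11/5 + ε

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Ordered Weighted Average Traveling Salesman Problem (OWA TSP) asks for a tour that minimizes a weighted sum of its sorted edge lengths. For metric lengths, arbitrary nonnegative nonincreasing weights and any fixed ε > 0, we give a randomized polynomial-time algorithm with expected approximation ratio 11/5 + ε. The main step is a weighted form of Fleischner's theorem on Hamiltonian squares. Its guarantee improves as the minimum spanning tree becomes more expensive, which is when the classical tree-cubing heuristic deteriorates. For the weights $w_k=1/k^\alpha$ with fixed $\alpha\ge1$, we determine the approximation threshold: ratio 2 + ε is attainable in deterministic polynomial time, and every constant ratio below 2 is NP-hard. For arbitrary nonincreasing weights, the gap between 2 and 11/5 remains open.**

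***Index Terms*—Fair Optimization, Ordered Weighted Averaging, Traveling Salesman Problem, Approximation Algorithms**

## I. Introduction

A solution of small total cost may place most of that cost on a few components. The Ordered Weighted Average (OWA) discourages this by sorting the costs and giving the largest weights to the largest costs. In OWA TSP, the components are the edges of a tour. Equal weights give the classical TSP, and a single nonzero weight gives the bottleneck TSP. Intermediate weights describe, for instance, a communication ring that should be short without relying on a few very long links.

OWA TSP can be solved exactly through the linearizations of Ogryczak and Śliwiński [16] or Chassein and Goerigk [6]. Vo, Baiou, Nguyen and Weng [19] compare these formulations and find that both become impractical on small instances. They therefore extend the primal-dual heuristic of [15] and bound the OWA value of a shortest tour. Their weight-dependent factor $nw_1/\sum_k w_k$ has order $n/\log n$ for $w_k=1/k$, and order $n$ for the weights $w_k=1/k^2$ of their experiments. They leave heuristics with theoretical guarantees to future work.

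We study this question for metric lengths. Without an assumption on the lengths, no constant ratio is possible unless P = NP. General reductions from ordered objectives to sums are known [3], [5], [7], but they replace the lengths by truncated costs that violate the triangle inequality. Algorithms for the metric TSP therefore do not apply to the reduced instances.

The closest earlier results concern tours in powers of graphs. The cube of a tree is Hamiltonian [18], and the resulting heuristic [2] has ratio 3 for all nonincreasing weights. The square of a 2-connected graph is Hamiltonian [9], which gives the optimal ratio 2 for the bottleneck TSP [17]. Weighted constructions were developed for the relaxed triangle inequality. Bender and Chekuri [4] replace each tour edge by a walk of at most two edges, at total cost at most 4 times the optimum. Mömke [14] obtains the factor 3/2 with walks of at most three edges. Inserted into the framework of Section IV, these two constructions together would give $18/7+\varepsilon\approx2.57$ for OWA TSP.

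Our contributions are the following.

1) For arbitrary nonnegative costs, we construct a tour from walks of at most two edges with expected total cost at most $\frac{11}{4}\mathrm{TSP}-\frac12\mathrm{MST}$. Here TSP and MST are the minimum costs of a tour and of a spanning tree.
2) We deduce an expected ratio of $11/5+\varepsilon$ for metric OWA TSP with any nonnegative nonincreasing weights.
3) We show that the approximation threshold of metric OWA TSP is exactly 2 for $w_k=1/k^\alpha$ with fixed $\alpha\ge1$, unless P = NP. This covers both weight sequences mentioned above.

Section II introduces the problem and two formulations. Section III proves the first result, and Section IV derives the approximation algorithm. Section V treats quickly decreasing weights, and Section VI concludes.

## II. Models

We write $[n]=\{1,\dots,n\}$ and work in the complete graph on a set $V$ of $n\ge3$ vertices. For edge costs $g\ge0$ and a multiset $R$ of edges, $g(R)$ is the total cost, counted with multiplicity. The minimum costs of a tour (a Hamiltonian cycle) and of a spanning tree are $\mathrm{TSP}(g)$ and $\mathrm{MST}(g)$. A loop contributes two to the degree of its vertex, and $x^+=\max(x,0)$.

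### A. Metric OWA TSP

The input consists of positive edge lengths $c$ satisfying the triangle inequality, and weights $w_1\ge\dots\ge w_n\ge0$ with $w_1>0$. Let $\theta_1(H)\ge\dots\ge\theta_n(H)$ be the edge lengths of a tour $H$. We seek

$$\mathrm{OPT}=\min_H \mathrm{OWA}_{\boldsymbol w}(H),\qquad \mathrm{OWA}_{\boldsymbol w}(H)=\sum_{k\in[n]}w_k\theta_k(H).$$

Put $w'_k=w_k-w_{k+1}$ for $k<n$ and $w'_n=w_n$. The partial sums of the weights satisfy

$$W(j):=\sum_{k\le j}w_k=\sum_{k\in[n]}w'_k\min(k,j)\qquad(0\le j\le n).\tag{1}$$

### B. Threshold formulation

The linearization in [16] rests on the identity

$$\sum_{i\le k}\theta_i(H)=\min_{r_k\ge0}\Big(kr_k+\sum_{e\in H}(c_e-r_k)^+\Big),$$

where the minimum is attained at $r_k=\theta_k(H)$. For $\boldsymbol r\in\mathbb R_+^n$, define

$$A(\boldsymbol r)=\sum_{k\in[n]}kw'_kr_k,\qquad g_{\boldsymbol r}(e)=\sum_{k\in[n]}w'_k(c_e-r_k)^+.$$

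Then

$$\mathrm{OWA}_{\boldsymbol w}(H)=\min_{\boldsymbol r\ge0}\big(A(\boldsymbol r)+g_{\boldsymbol r}(H)\big).\tag{2}$$

Suppose that each edge of a tour $H$ is assigned a walk of at most $h$ edges between its endpoints. Let $R$ be the multiset of edges of all these walks. We call $(H,R)$ an *$h$-routed tour*.

**Lemma 1:** Every $h$-routed tour and every $\boldsymbol r\ge0$ satisfy
$$\mathrm{OWA}_{\boldsymbol w}(H)\le hA(\boldsymbol r)+g_{\boldsymbol r}(R).$$

*Proof:* If $e\in H$ is assigned the walk $P$, the triangle inequality gives $(c_e-hr_k)^+\le\sum_{f\in P}(c_f-r_k)^+$. Apply (2) with the thresholds $h\boldsymbol r$. ∎

The next lemma is the classical tree-cubing construction [2], [18].

**Lemma 2:** For any costs $g\ge0$, a 3-routed tour with $g(R)=2\,\mathrm{MST}(g)$ can be found in polynomial time.

*Proof:* Take the closed depth-first walk around a minimum spanning tree. Mark the first visit to each vertex of even depth and the last visit to each vertex of odd depth. An unmarked visit at odd depth is followed by the first visit to a child, which is marked. An unmarked visit at even depth is preceded by the last visit to a child, which is also marked. So no three consecutive visits are unmarked, and the marked visits define the tour. ∎

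### C. Link formulation

We describe 2-routed tours by Euler tours, as in the proofs of Fleischner's theorem in [1], [11]. A *link system* assigns to each $v\in V$ an edge $\ell_v$, called its *link*, whose two ends $x_v,y_v$ are vertices of $V$. The ends may coincide, and either may equal $v$. The links form a multigraph on $V$. The *load* of the system is the multiset of the edges $vx_v$ and $vy_v$ for $v\in V$, omitting those of the form $vv$.

**Lemma 3:** If all degrees of the link multigraph are even and all links lie in one component, then a 2-routed tour $(H,R)$ with $R$ equal to the load can be found in polynomial time.

*Proof:* An Euler tour orders the links cyclically, and hence orders $V$. If it passes from $\ell_v$ to $\ell_u$ at the vertex $z$, route the edge $vu$ along $v,z,u$, omitting a step that does not move. Each end of each link is used exactly once. ∎

## III. Theoretical Analysis

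Throughout this section, the costs $g$ are nonnegative and need not be metric.

**Theorem 1:** A randomized polynomial-time algorithm finds a 2-routed tour $(H,R)$ in which every edge occurs at most twice in $R$ and

$$\mathbb E[g(R)]\le\frac{11}{4}\,\mathrm{TSP}(g)-\frac12\,\mathrm{MST}(g).\tag{3}$$

The theorem follows from three lemmas. The first constructs two spanning trees. The second turns one of them, after a random parity correction, into a tour. The third estimates the cost of that correction.

### A. Two trees along a common order

We use the following result of Frank and Tardos [10]. Given a digraph with nonnegative arc costs and a root $\rho$, one can find in polynomial time a cheapest set of arcs that contains two internally vertex-disjoint directed paths from every other vertex to $\rho$, provided such a set exists.

Its use for approximating 2-connected subgraphs goes back to [13]. The order below is a directed $s$-$t$ numbering [8], and we include its construction for completeness.

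**Lemma 4:** One can find in polynomial time a linear order on $V$, with first vertex $s$ and last vertex $t$, and vertices
$$a(v)<v\quad(v\ne s),\qquad b(v)>v\quad(v\ne t),$$
such that $a(t)=s$, $b(s)=t$, and the spanning trees $T_a=\{va(v):v\ne s\}$ and $T_b=\{vb(v):v\ne t\}$ satisfy

$$g(T_a)+g(T_b)\le2\,\mathrm{TSP}(g),\qquad g(T_a)\le\mathrm{TSP}(g).\tag{4}$$

*Proof:* For distinct $s,t\in V$, form a digraph on $V\cup\{\rho\}$. It has an arc $(v,u)$ of cost $g(vu)$ for all distinct $v,u\in V$ with $v\notin\{s,t\}$. It also has the arcs $(s,t),(t,s),(s,\rho),(t,\rho)$ of cost zero. Apply the result of Frank and Tardos, and let $Q$ be the set of selected arcs with tails outside $\{s,t\}$. Every $v\notin\{s,t\}$ has a path to $s$ and a path to $t$ in $Q$ that share only $v$.

Choose $s,t$ to minimize $g(Q)+2g(st)$. If $st$ is an edge of a cheapest tour, it is feasible to let every other vertex point to its two neighbors on that tour. Hence the minimum is at most $2\,\mathrm{TSP}(g)$.

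We number the vertices starting with $s$. Let $U$ be the set of unnumbered vertices. We maintain that $t\in U$ and that every vertex of $U$ reaches $t$ by a path of $Q$ inside $U$. This holds initially.

Suppose $U\ne\{t\}$. Call a vertex of $U$ a *candidate* if it has an arc of $Q$ to a numbered vertex. Candidates exist because of the paths to $s$, and $t$ is not a candidate. Choose a candidate $v$ whose distance to $t$ inside $U$, counted in arcs, is largest. Let $X$ be the set of vertices of $U\setminus\{v\}$ that cannot reach $t$ inside $U\setminus\{v\}$.

Every vertex of $X$ is farther from $t$ than $v$, so $X$ contains no candidate. Thus every arc leaving $X$ ends at $v$. The two paths from any vertex of $X$ would then both contain $v$, so $X$ is empty. We may therefore number $v$ next. Let $a(v)$ be a numbered out-neighbor of $v$, and let $b(v)$ be its successor on a path to $t$ inside $U$.

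Finally, number $t$ and put $a(t)=s$, $b(s)=t$. The arcs $(v,a(v))$ and $(v,b(v))$ for $v\notin\{s,t\}$ are distinct arcs of $Q$, which proves the first inequality in (4). If $g(T_a)>g(T_b)$, reverse the order and exchange $a$ with $b$ and $s$ with $t$. The second inequality follows. ∎

### B. From the trees to a tour

Call $u$ a *child* of $v$ if $a(u)=v$. A *fork* is a vertex other than $s$ with at least two children. At each fork, designate two children arbitrarily. For $v\ne t$, define

$$\phi(v)=\begin{cases}\text{a uniformly random designated child of }v,&\text{if }v\text{ is a fork},\\ b(v),&\text{otherwise},\end{cases}$$

with independent choices at the forks. Since $\phi(v)>v$, the edges $v\phi(v)$ form a spanning tree directed toward $t$.

We correct the parities of $T_a$ within this second tree, an idea due to Jaeger [12]. For $v\ne t$, let $\tau(v)\in\{0,1\}$ be the parity of the number of odd-degree vertices of $T_a$ whose $\phi$-path to $t$ contains $v$. Put $\tau(t)=0$ and

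$$J=\{v\phi(v):\tau(v)=1\}.$$

The set $J$ is the symmetric difference of an even number of paths ending at $t$, one from each odd-degree vertex of $T_a$. Hence the multiset union $T_a+J$ has even degrees. Each edge occurs in it at most twice.

**Lemma 5:** For every choice of $\phi$, a 2-routed tour with $R\subseteq T_a+J$, as multisets, can be found in polynomial time.

*Proof:* Define a link system by

$$x_v=\begin{cases}a(v),&v\ne s,\\ s,&v=s,\end{cases}\qquad y_v=\begin{cases}\phi(v),&\tau(v)=1,\\ v,&\tau(v)=0.\end{cases}$$

Its load is $T_a+J$. If $j$ of the two ends of $\ell_v$ differ from $v$, then $v$ has degree $(\deg_{T_a+J}(v)-j)+(2-j)$ in the link multigraph. All these degrees are even, so the link multigraph has no bridge.

Consider in turn each fork $v$ with $\tau(v)=1$, and put $u=\phi(v)$. We have $y_v=u$ and $x_u=v$, and no other step modifies these two ends. If $u$ and $v$ currently lie in different components, exchange the ends by setting $y_v=v$ and $x_u=u$. This preserves all degrees and only removes edges from the load. Neither modified link was a bridge, so the exchange merges the two components and splits neither.

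After these steps, every final component is a union of initial components. Moreover, each fork $v$ with $\tau(v)=1$ lies in the same final component as $\phi(v)$. We claim that every nonisolated vertex $v\ne s$ shares its final component with an earlier vertex.

- If $\tau(v)=0$, the initial link $\ell_v$ joins $v$ to $a(v)$.
- If $\tau(v)=1$ and $v$ is a fork, then $v$ shares its component with $\phi(v)$. The initial link $\ell_v$ joins $\phi(v)$ to $a(v)$.
- If $\tau(v)=1$ and $v$ is not a fork, the initial link $\ell_v$ has no end at $v$. The degree of $v$ is at least two, and $v$ has at most one child. So initially $y_u=v$ for some $u<v$, and $\ell_u$ joins $v$ to $x_u\le u$.

By induction along the order, all links lie in the component of $s$. Lemma 3 completes the proof. ∎

### C. Cost of the parity correction

The set $J$ may cost more than $T_b$, because it can repeat an expensive edge of $T_a$ at a fork. Changing the choice at that fork changes membership in $J$ along a whole path. This path must contain an expensive edge unless the tree can be reconnected cheaply. We use this to compare the repeated edges with the unused ones.

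**Lemma 6:** The parity correction satisfies

$$\mathbb E[g(J)]\le g(T_b)+\frac14g(T_a)+\frac12\big(g(T_a)-\mathrm{MST}(g)\big).\tag{5}$$

*Proof:* Fix $\sigma\ge0$. Call an edge *heavy* if its cost exceeds $\sigma$, and *light* otherwise. Let $n_a,n_b,n_0,n_J$ be the numbers of heavy edges in $T_a$, in $T_b$, in a minimum spanning tree and in $J$. It suffices to prove

$$\mathbb E[n_J]\le n_b+\frac14n_a+\frac12(n_a-n_0),\tag{6}$$

since integrating over $\sigma$ gives (5).

Let $D\subseteq T_a$ be the set of heavy edges joining a fork to one of its designated children. For $e=vu\in D$ with $v=a(u)$, put

$$p_e=\Pr[\phi(v)=u\text{ and }\tau(v)=1]\le\tfrac12.$$

Let $B$ be the set of vertices $v\ne t$ that are not forks and for which $vb(v)$ is heavy. Define

$$P=\sum_{e\in D}p_e,\qquad S=\sum_{v\in B}\Pr[\tau(v)=0].$$

Then

$$\mathbb E[n_J]=P+|B|-S\le n_b+P-S.\tag{7}$$

Call the $|D|+1$ components of $T_a-D$ *parts*. For $e\in D$, let $Z_e$ be the part containing the child endpoint of $e$. Distinct edges give distinct parts. Call $e$ *enclosed* if every edge of the complete graph with exactly one endpoint in $Z_e$ is heavy. None of these notions depends on $\phi$.

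*1) Edges that are not enclosed:* Suppose there are $q$ such edges in $D$. Their $q$ parts each have a light edge to another part. Adding all light edges to $T_a-D$ therefore leaves at most $|D|+1-q/2$ components.

The light edges alone form $n_0+1$ components, and $T_a-D$ has $n_a-|D|$ heavy edges. So the same graph has at least $n_0+1-(n_a-|D|)$ components. It follows that $q/2\le n_a-n_0$, and

$$\sum_{e\text{ not enclosed}}p_e\le n_a-n_0.\tag{8}$$

*2) Enclosed edges:* Consider a pair $(e,\phi)$ in which $e=vu\in D$ is enclosed, $\phi(v)=u$ and $\tau(v)=1$. Let $u'$ be the other designated child of $v$. Obtain $\phi'$ from $\phi$ by setting $\phi'(v)=u'$, and let $\tau'$ be its parity function.

This change redirects an odd number of the paths defining $J$ from $u$ to $u'$. Hence $\tau(z)\ne\tau'(z)$ for every edge $z\phi(z)$ on the path between $u$ and $u'$ in the tree of $\phi$. All vertices of this path come after $v$, so it is also a path in the tree of $\phi'$.

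We have $u\in Z_e$ and $u'\notin Z_e$. Let $z\phi(z)$ be the first edge of the path with exactly one endpoint in $Z_e$. It is heavy because $e$ is enclosed. Let $\psi$ be the one of $\phi,\phi'$ under which $z$ has parity zero. We *charge* $(e,\phi)$ to $(z,\psi)$.

Given $e$ and $\psi$, we recover $\phi$ by setting its value at $v$ to $u$. The number of charges to $(z,\psi)$ is thus at most the number of possible edges $e$. For each of them, $Z_e$ is the part of $z$ or the part of $\psi(z)$.

- If $z$ is not a fork, then $z\in B$, and $(z,\psi)$ receives at most two charges.
- If $z$ is a fork, then $f=z\psi(z)$ belongs to $D$, and the part of $\psi(z)$ is $Z_f$. We have $e\ne f$ because $z>v$. So $(z,\psi)$ receives at most one charge.

All choices of $\phi$ are equally likely. For an edge $f\in D$ at a fork $z$, the probability that $z$ selects $f$ and has parity zero is $1/2-p_f$. Counting the charges gives

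$$\sum_{e\text{ enclosed}}p_e\le2S+\sum_{f\in D}\Big(\frac12-p_f\Big)=2S+\frac{|D|}{2}-P.\tag{9}$$

Adding (8) and (9) yields $2(P-S)\le|D|/2+n_a-n_0$. Since $|D|\le n_a$, inequality (7) now gives (6). ∎

*Proof of Theorem 1:* By Lemmas 5 and 6,

$$\mathbb E[g(R)]\le g(T_a)+g(T_b)+\frac34g(T_a)-\frac12\mathrm{MST}(g).$$

The two inequalities in (4) give (3). ∎

**Remark 1:** Every edge of $J$ belongs to $T_a$ or $T_b$. Fixing $\phi$ arbitrarily therefore gives a deterministic algorithm with $g(R)\le2g(T_a)+g(T_b)\le3\,\mathrm{TSP}(g)$. Each edge still occurs at most twice in $R$.

## IV. An Approximation Algorithm

The spanning tree cost enters Lemma 2 and Theorem 1 with opposite signs. Running both constructions lets us cancel it.

**Theorem 2:** For every fixed $\varepsilon>0$, metric OWA TSP with nonnegative nonincreasing weights admits a randomized polynomial-time algorithm whose tour $H$ satisfies

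$$\mathbb E[\mathrm{OWA}_{\boldsymbol w}(H)]\le\Big(\frac{11}{5}+\varepsilon\Big)\mathrm{OPT}.$$

The thresholds of an optimal tour are unknown, so we enumerate approximations to them. This technique is standard in ordered optimization [3], [5]. We prove the version that we need.

**Lemma 7:** For fixed rational $\delta\in(0,1]$, one can construct in polynomial time a set $\mathcal R\subset\mathbb R_+^n$ of size $(n/\delta)^{O(1/\delta)}$ with the following property. If $\lambda$ is an edge length and $\lambda\ge r^*_1\ge\dots\ge r^*_n\ge0$, then some $\boldsymbol r\in\mathcal R$ satisfies $\boldsymbol r\ge\boldsymbol r^*$ and

$$A(\boldsymbol r)\le(1+3\delta)A(\boldsymbol r^*)+3\delta w_1\lambda.\tag{10}$$

*Proof:* Put $\Lambda_j=\sum_{k\le j}kw'_k$, so that $\Lambda_n=W(n)\le nw_1$. Partition $[n]$ into intervals. The initial interval, which may be empty, contains the indices $k$ with $\Lambda_k\le\delta w_1$. Each later interval starts at the first remaining index $i$ and contains all $k\ge i$ with $\Lambda_k\le(1+\delta)\Lambda_i$. With $L=\lceil\log_{1+\delta}(n/\delta)\rceil$, there are at most $L+1$ intervals.

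For each edge length $\lambda$, include in $\mathcal R$ all nonincreasing vectors that are constant on each interval and take values in $\{\lambda(1+\delta)^{-j}:0\le j\le L\}$. There are at most $4^{L+1}$ such vectors for each $\lambda$.

Given $\boldsymbol r^*$, obtain $\bar{\boldsymbol r}$ by replacing each component with the first component in its interval. Every nonincreasing $\boldsymbol r\in[0,\lambda]^n$ satisfies

$$A(\boldsymbol r)=\int_0^\lambda\Lambda_{|\{k:\,r_k>\sigma\}|}\,d\sigma.$$

Passing from $\boldsymbol r^*$ to $\bar{\boldsymbol r}$ moves each nonzero subscript in this integral to the end of its interval. Hence $A(\bar{\boldsymbol r})\le(1+\delta)A(\boldsymbol r^*)+\delta w_1\lambda$.

Now round the components of $\bar{\boldsymbol r}$ up to the permitted values. This gives $\boldsymbol r\in\mathcal R$ with $r^*_k\le r_k\le(1+\delta)\bar r_k+\delta\lambda/n$. Thus $A(\boldsymbol r)\le(1+\delta)A(\bar{\boldsymbol r})+\delta w_1\lambda$, which implies (10). ∎

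**Algorithm 1**

> construct $\mathcal R$ by Lemma 7 with $\delta\le\min(1,\varepsilon/14)$
> **for** each $\boldsymbol r\in\mathcal R$ **do**
> &emsp;compute a 2-routed tour for the costs $g_{\boldsymbol r}$ by Theorem 1
> &emsp;compute a 3-routed tour for the costs $g_{\boldsymbol r}$ by Lemma 2
> **return** a computed tour of minimum OWA value

*Proof of Theorem 2:* Algorithm 1 runs in polynomial time for fixed $\varepsilon$. Let $H^*$ be an optimal tour. Apply Lemma 7 with $r^*_k=\theta_k(H^*)$ and $\lambda=\theta_1(H^*)$. For the resulting $\boldsymbol r$, write

$$A=A(\boldsymbol r),\qquad G=g_{\boldsymbol r}(H^*),\qquad M=\mathrm{MST}(g_{\boldsymbol r}).$$

We have $g_{\boldsymbol r}\le g_{\boldsymbol r^*}$, $w_1\lambda\le\mathrm{OPT}$ and $A(\boldsymbol r^*)+g_{\boldsymbol r^*}(H^*)=\mathrm{OPT}$. Therefore

$$A+G\le(1+6\delta)\,\mathrm{OPT}.\tag{11}$$

Let $H_2$ and $H_3$ be the two tours computed for $\boldsymbol r$. Since $\mathrm{TSP}(g_{\boldsymbol r})\le G$, Lemma 1 gives

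$$\mathbb E[\mathrm{OWA}_{\boldsymbol w}(H_2)]\le2A+\frac{11}{4}G-\frac12M,\qquad \mathrm{OWA}_{\boldsymbol w}(H_3)\le3A+2M.$$

The returned tour is at least as good as both, so its expected value is at most

$$\frac45\Big(2A+\frac{11}{4}G-\frac12M\Big)+\frac15(3A+2M)=\frac{11}{5}(A+G).$$

The result follows from (11) and the choice of $\delta$. ∎

## V. Quickly Decreasing Weights

We now fix an infinite nonnegative nonincreasing sequence $w_1,w_2,\dots$ with $w_1>0$ and partial sums $W(k)$. An instance on $n$ vertices is given with the first $n$ weights. Consider the condition

$$\lim_{k\to\infty}W(2k)/W(k)=1.\tag{12}$$

It holds for every summable sequence and for $w_k=1/k$. In particular, it holds for $w_k=1/k^\alpha$ whenever $\alpha\ge1$.

**Theorem 3:** For every fixed sequence satisfying (12) and every fixed $\varepsilon>0$, metric OWA TSP has a deterministic polynomial-time $(2+\varepsilon)$-approximation algorithm.

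The proof uses Remark 1. The weaker factor 4 of [4] would also suffice here.

*Proof:* Take a rational $\delta$ with $0<\delta\le\min(1,\varepsilon/20)$. Choose $k_0$ such that $W(2k)\le(1+\delta)W(k)$ for all $k>k_0$. For each $\boldsymbol r\in\mathcal R$ and each set $F$ of at most $k_0$ edges, apply Remark 1 to the costs that are zero on $F$ and equal to $g_{\boldsymbol r}$ elsewhere. Return the best tour.

Let $F$ consist of the $\min(k_0,n)$ longest edges of an optimal tour $H^*$. Each edge of $F$ occurs at most twice in $R$. By Lemma 1, the tour computed for $F$ and $\boldsymbol r$ has value at most

$$C(\boldsymbol r):=2A(\boldsymbol r)+2g_{\boldsymbol r}(F)+4g_{\boldsymbol r}(H^*\setminus F).$$

Let $N(\sigma)$ be the number of edges of $H^*$ longer than $\sigma$, so that $\mathrm{OPT}=\int_0^\infty W(N(\sigma))\,d\sigma$. Put $K(\sigma)=N(\sigma)$ if $N(\sigma)\le k_0$, and $K(\sigma)=2N(\sigma)$ otherwise. The function $K$ is nonincreasing. If the edges of $F$ are counted twice and the other edges of $H^*$ four times, the count of edges longer than $\sigma$ is at most $2K(\sigma)$.

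Define $r^*_k=\min\{\sigma\ge0:K(\sigma)\le k\}$. These thresholds are nonincreasing and at most $\lambda=\theta_1(H^*)$. Using (1), we obtain

$$\begin{aligned}C(\boldsymbol r^*)&\le2\sum_{k\in[n]}w'_k\Big(kr^*_k+\int_{r^*_k}^\infty K(\sigma)\,d\sigma\Big)\\&=2\int_0^\infty\sum_{k\in[n]}w'_k\min(k,K(\sigma))\,d\sigma\\&=2\int_0^\infty W(\min(n,K(\sigma)))\,d\sigma\ \le\ 2(1+\delta)\,\mathrm{OPT}.\end{aligned}$$

By Lemma 7, some $\boldsymbol r\in\mathcal R$ satisfies
$$C(\boldsymbol r)\le(1+3\delta)C(\boldsymbol r^*)+6\delta\,\mathrm{OPT}\le(2+20\delta)\,\mathrm{OPT}.$$
This proves the theorem. ∎

The matching lower bound amplifies the usual reduction for the bottleneck TSP [17].

**Theorem 4:** Fix $\alpha\ge1$ and $\varepsilon\in(0,1)$. For the weights $w_k=1/k^\alpha$, approximating metric OWA TSP within $2-\varepsilon$ is NP-hard, even when all lengths are 1 or 2.

*Proof:* Let $\Gamma$ be an instance of the Hamiltonian path problem with $m$ vertices, and put $q=(m+1)^{\lceil1/\varepsilon\rceil+1}$. Take $q$ disjoint copies of $\Gamma$ and $q$ additional vertices, so that $n=q(m+1)$. Give length 1 to the edges of the copies and to all edges incident with an additional vertex. Give length 2 to all other edges. These lengths are metric.

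If $\Gamma$ has a Hamiltonian path, some tour uses only edges of length 1, and $\mathrm{OPT}=W(n)$.

Otherwise, consider a tour with $j$ edges of length 2. Deleting these edges and the additional vertices leaves at most $q+j$ paths, each inside a copy of $\Gamma$. Each copy needs at least two paths, so $j\ge q$. Hence $\mathrm{OPT}\ge W(n)+W(q)$.

Finally, $W(n)-W(q)\le q^{1-\alpha}\ln(m+1)$ and $W(q)\ge q^{1-\alpha}\ln q$. Thus $W(n)-W(q)<\varepsilon W(n)$, which gives $W(n)+W(q)>(2-\varepsilon)W(n)$. An algorithm with ratio $2-\varepsilon$ would distinguish the two cases. ∎

## VI. Conclusion

Metric OWA TSP can be approximated within $11/5+\varepsilon$ in expectation for all nonnegative nonincreasing weights. For $w_k=1/k^\alpha$ with fixed $\alpha\ge1$, the threshold is exactly 2 unless P = NP. Both algorithms fix the threshold variables of the Ogryczak–Śliwiński linearization and handle the resulting nonmetric costs by short routings.

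We have not determined the threshold for arbitrary nonincreasing weights. By Lemma 1 and (11), ratio $2+\varepsilon$ would follow from a polynomial-time algorithm that finds, for all nonnegative costs $g$, a 2-routed tour with $g(R)\le2\,\mathrm{TSP}(g)$.
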